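# THE CONSTRAINT MAPS FOR WHICH α-WELL-POSEDNESS OF PARAMETRIC MONOTONE VARIATIONAL INEQUALITIES DOES NOT DEPEND ON α

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider monotone hemicontinuous variational inequalities in a separable reflexive Banach space, whose operators and constraint sets depend continuously (the sets in the sense of Mosco) on a parameter in a metrizable space. We characterize the constraint maps for which parametric strong 0-well-posedness always implies parametric strong α-well-posedness for α > 0, both in the ordinary and in the generalized sense. The two answers differ, already for the Lorentz cone. There is also a constraint map on the Hilbert cube for which both implications hold, although they fail for each of its values taken as a fixed constraint. This cannot happen over a finite dimensional parameter space.

*Key words and phrases:* Variational Inequalities, Well-Posedness, Gap Functions, Mosco Continuity, Continuous Selections.

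*Mathematics Subject Classification.* 49J40, 49J53, 49K40, 54C65.

## 1. INTRODUCTION

Let $E$ be a real separable reflexive Banach space, $X$ a metrizable space, and $H$ a set-valued function from $X$ to $E$ with nonempty closed convex values. Given operators $A(x,\cdot):H(x)\to E^*$, let $(\mathbf{VI})$ be the family of problems

$$(VI)(x)\qquad \text{find } u\in H(x)\text{ such that }\langle A(x,u),u-v\rangle\le 0\quad\forall v\in H(x).$$

For $\alpha\ge0$, the solutions are the zeros in $H(x)$ of

$$g_\alpha(x,u)=\sup_{v\in H(x)}\Big(\langle A(x,u),u-v\rangle-\frac\alpha2\|u-v\|^2\Big).$$

This is the gap function of Auslender [3] when $\alpha=0$ and that of Fukushima [13] when $\alpha>0$. The corresponding notions of well-posedness are due to Lignola and Morgan [14], [15] and, for families with $\alpha>0$, to Del Prete, Lignola and Morgan [6].

An α-well-posed family is always 0-well-posed. Corollary 4.4 of [6] proves the converse when $E$ is a Hilbert space, $A(x,\cdot)$ is the derivative of a convex function and $H(X)$ is bounded. Later papers (see for example [5], [11] and [19]) extend these notions to more general inequalities, give metric characterizations, and compare them with the well-posedness of inclusions. To our knowledge, the constraints for which the converse holds have not been determined.

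We determine them for strong convergence, Mosco continuous $H$, and monotone hemicontinuous operators depending continuously on $x$ (Theorem 2.2). There are exactly two obstructions:

- the sets $H(x_n)$ asymptotically contain half-lines which pass through a fixed point, in directions converging weakly but not strongly (to $0$, in the case of unique solutions);
- over some open set of parameters, one can go to infinity inside $H(x)$ in weakly null directions, continuously in $x$.

Each obstruction yields a counterexample in which $A(x,\cdot)$ is the derivative of a convex $C^1$ function.

For a fixed constraint set and unique solutions, the criterion says that the set contains no divergent sequence with weakly null directions. This property is familiar from the study of well-positioned and finitely well-positioned sets [1], [17]. It is not sufficient for well-posedness in the generalized sense. For moving sets, requiring it of the values is neither sufficient nor necessary: the converse may fail when all values are compact segments, and it may hold when no value has the property.

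Section 2 contains the definitions and the statement of the characterization. Sufficiency is proved in Section 3. Necessity is proved in Section 4, together with a consequence for minimum problems. Section 5 deals with the dimension of $X$ and gives the examples.

## 2. DEFINITIONS AND BACKGROUND

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $T(x)$ for the solution set of $(VI)(x)$. Throughout, $H$ is *Mosco continuous* ($s$-lower semicontinuous and $w$-closed in the terminology of [6]). That is, whenever $x_n\to x$:

- every $v\in H(x)$ is the strong limit of a sequence $v_n\in H(x_n)$;
- if $v_n\in H(x_n)$ and $v_n\rightharpoonup v$, then $v\in H(x)$.

**Definition 2.1.** [6] Let $\alpha\ge0$ and $x_n\to x$. A sequence $u_n\in H(x_n)$ is *α-approximating* if $g_\alpha(x_n,u_n)\to0$. The family $(\mathbf{VI})$ is *α-well-posed in the generalized sense* if every $T(x)$ is nonempty and, whenever $x_n\to x$, every α-approximating sequence has a subsequence converging strongly to a point of $T(x)$. It is *α-well-posed* if, in addition, every $T(x)$ is a singleton; the whole sequence then converges.

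We omit the words "parametrically strongly" used in [6].

**Definition 2.2.** The operator $A$ is *admissible* if:

i) for every $x$, $A(x,\cdot)$ is monotone and hemicontinuous on $H(x)$;

ii) whenever $x_n\to x$ and $v\in H(x)$, there are $v_n\in H(x_n)$ with $v_n\to v$ and $A(x_n,v_n)\to A(x,v)$.

We call $(v_n)$ a *test sequence* for $v$. Condition ii) holds if $A$ is jointly norm continuous. It also holds if $H$ is constant and every $A(\cdot,v)$ is norm continuous.

For $u\in H(x)$ we shall use the residual

$$r(x,u)=\sup_{v\in H(x)}\frac{\langle A(x,u),u-v\rangle}{1+\|u-v\|}\le\|A(x,u)\|,$$

a variant of the tolerance used by Lucchetti and Patrone [16]. The following comparison is elementary.

**Proposition 2.1.** *Let $\alpha>0$. A sequence $u_n\in H(x_n)$ is α-approximating if and only if $r(x_n,u_n)\to0$.*

*Proof.* Maximizing $r(1+t)-\alpha t^2/2$ over $t$ gives $g_\alpha\le r+r^2/(2\alpha)$. Conversely, let $g_\alpha(x,u)\le\varepsilon$ with $0<\varepsilon\le1$, and let $v\in H(x)$. Use the point $u+t(v-u)$, where $t=\sqrt\varepsilon/(1+\|u-v\|)$. This gives

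$$\langle A(x,u),u-v\rangle\le\frac\varepsilon t+\frac\alpha2t\|u-v\|^2\le\Big(1+\frac\alpha2\Big)\sqrt\varepsilon\,(1+\|u-v\|).\qquad\square$$

So all positive values of α, and all equivalent norms, define the same notions. Only the comparison with $\alpha=0$ remains.

**Definition 2.3.** A bounded sequence $(d_n)$ in $E$ is *crossing* for $H$ if there are $x_n\to x$ and $u\in H(x)$ such that

$$\operatorname{dist}(u+td_n,H(x_n))\to0\quad\text{for every }t\ge-1.$$

**Definition 2.4.** A sequence $(v_n)$ in $E$ is *escaping* if $\|v_n\|\to\infty$ and $v_n/\|v_n\|\rightharpoonup0$. An *escaping field* over a nonempty open set $U\subseteq X$ is a norm continuous map $W:U\times(0,1]\to E$ such that:

i) $W(x,\lambda)\in H(x)$;

ii) $(W(x_n,\lambda_n))$ is escaping whenever $x_n\to x\in U$ and $\lambda_n\to0$.

We consider three conditions on $H$:

- **(C)** every crossing sequence converging weakly to $0$ converges strongly;
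- **(C⁺)** every weakly convergent crossing sequence converges strongly;
- **(F)** there is no escaping field over any nonempty open subset of $X$.

**Theorem 2.2.** *Let $E$ be separable and reflexive, $X$ metrizable, $H$ Mosco continuous with nonempty closed convex values, and $\alpha>0$.*

i) *0-well-posedness and α-well-posedness of $(\mathbf{VI})$ are equivalent for every admissible $A$ if and only if* (C) *and* (F) *hold.*

ii) *The two notions in the generalized sense are equivalent for every admissible $A$ if and only if* (C⁺) *and* (F) *hold.*

*Both statements remain true if one considers only operators $A=\partial h/\partial u$, where $h(x,\cdot)$ is convex and $h$ and $\partial h/\partial u$ are norm continuous on $X\times E$.*

**Remark 2.3.** The three conditions hold if $E$ is finite dimensional or $H(X)$ is bounded. In the latter case no assumption on $A$ is needed, since $r\le g_0\le(1+\operatorname{diam}H(x))\,r$. This recovers [6, Corollary 4.4].

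In general, Definition 2.2 ii) cannot be dropped. Take $X=\{0\}\cup\{1/n:n\ge1\}$, $H\equiv\mathbb R$, $A(0,u)=u$ and $A(1/n,u)=u/n$. This family is 0-well-posed, but $u_n=1$ is α-approximating along $x_n=1/n$.

We shall use the following classical results.

- *Minty's Lemma and existence* [4]. Let $B$ be monotone and hemicontinuous on a closed convex set $K\ni0$. A point $u\in K$ solves the variational inequality defined by $(B,K)$ if and only if $\langle Bv,u-v\rangle\le0$ for all $v\in K$. A solution exists if $K$ is bounded, or if $\langle Bu,u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$ in $K$.
- *Michael's theorems* [18, Theorem 3.2″ and Lemma 5.2]. A lower semicontinuous map from a metrizable space to the nonempty closed convex subsets of a separable Banach space has a continuous selection through any point of its graph. It also has countably many continuous selections whose values at each point are dense in the value of the map.
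- *Renorming* [7]. $E$ has an equivalent norm which is locally uniformly convex and Fréchet differentiable away from $0$.

In the proofs we use such a norm. Weak convergence together with convergence of the norms then implies strong convergence. The derivative $J$ of $\frac12\|\cdot\|^2$ is norm continuous and strictly monotone, with $\|Ju\|^2=\langle Ju,u\rangle=\|u\|^2$ and

$$\langle Ju,u-v\rangle\ge\tfrac12\|u\|^2-\tfrac12\|v\|^2.\tag{2.1}$$

All the above notions are preserved when $H(x)$ and $A(x,u)$ are replaced by $H(x)-s(x)$ and $A(x,u+s(x))$, where $s$ is a continuous selection of $H$. **In the proofs we therefore assume that $0\in H(x)$ for every $x$.**

## 3. FROM 0-WELL-POSEDNESS TO α-WELL-POSEDNESS

In this section $A$ is admissible. We produce points with small $g_0$ by adding logarithmic barriers to $A$, as in interior point methods [12]. On unbounded sets the barrier problems need not have solutions. The main step is to prove that (C) and (F) make countably many of them simultaneously solvable for a dense set of parameters.

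**Lemma 3.1.** *Let $x_n\to x$ and $z_n\in H(x_n)$.*

i) *If $z_n\rightharpoonup z$ and $\limsup\langle A(x_n,v_n),z_n-v_n\rangle\le0$ for every test sequence, then $z\in T(x)$.*

ii) *Let $T(x)$ be nonempty and bounded. If $\|z_n\|\to\infty$ and $\limsup\langle A(x_n,v_n),z_n-v_n\rangle/\|z_n\|\le0$ for every test sequence, then $(z_n)$ is escaping.*

iii) *If $(z_n)$ is a test sequence for $z$, then $\limsup g_1(x_n,z_n)\le g_1(x,z)$.*

*Proof.* i) Pass to the limit and apply Minty's Lemma.

ii) Let $d$ be a weak cluster point of $z_n/\|z_n\|$. Since $0\in H(x_n)$, we have $td\in H(x)$ for all $t\ge0$. So $d$ is a recession direction of $H(x)$. Moreover $\langle A(x,v),d\rangle\le0$ for all $v\in H(x)$. By Minty's Lemma, $T(x)+td\subseteq T(x)$ for all $t\ge0$. Hence $d=0$.

iii) The supremum defining $g_1(x_n,z_n)$ may be restricted to $\|z_n-v\|\le2\|A(x_n,z_n)\|$. Thus there is a bounded sequence of $1/n$-maximizers. Its weak cluster points lie in $H(x)$, and the weak lower semicontinuity of the norm gives the result. □

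**Lemma 3.2.** *The map $P(x)=\{\ell\in E^*:\langle\ell,v\rangle\ge-1\ \ \forall v\in H(x)\}$ is lower semicontinuous for the norm of $E^*$.*

*Proof.* Otherwise there are $x_n\to x$, $\ell\in P(x)$ and $\gamma>0$ with $\operatorname{dist}(\ell,P(x_n))>2\gamma$. By separation, there are unit vectors $d_n\in E$ with

$$\langle\ell,d_n\rangle+2\gamma\le\inf_{m\in P(x_n)}\langle m,d_n\rangle=:-t_n.$$

Here $0\le t_n\le\|\ell\|$. By the bipolar theorem, $z_n=d_n/(t_n+\gamma)$ belongs to $H(x_n)$. The sequence $(z_n)$ is bounded and $\langle\ell,z_n\rangle\le-1-\gamma/(\|\ell\|+\gamma)$. A weak cluster point lies in $H(x)$, which contradicts $\ell\in P(x)$. □

Choose countably many continuous selections of $P$ with values dense in every $P(x)$. Let $(\ell_k,\eta_k)_{k\ge1}$ enumerate all pairs consisting of one of these selections and a rational number in $(0,1)$. For $w\in H(x)$ put

$$B_k(x,w)=A(x,w)-\frac{\eta_k\,\ell_k(x)}{2+\langle\ell_k(x),w\rangle}.$$

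The added term is the derivative of the convex function $-\eta_k\log(2+\langle\ell_k(x),w\rangle)$. Hence $B_k$ is admissible, with the same test sequences as $A$. Since $\ell_k(x)\in P(x)$,

$$\langle A(x,w),w-v\rangle\le\langle B_k(x,w),w-v\rangle+\eta_k\quad\forall v,w\in H(x).\tag{3.1}$$

Let $S$ be the set of $x\in X$ such that, for every $k$, the variational inequality defined by $(B_k(x,\cdot),H(x))$ has a solution.

**Proposition 3.3.** *Assume* (C) *and* (F)*, and let every $T(x)$ be nonempty and bounded. Then $S$ is dense in $X$.*

*Proof.* For $0<\lambda\le1$, the operator $B_k(x,\cdot)+\lambda J$ is strictly monotone and coercive. Let $w_k(x,\lambda)$ be the unique solution of its variational inequality on $H(x)$. By (2.1), (3.1) and monotonicity, $w_k(x,\lambda)$ belongs to the closed convex set

$$M(x,\lambda)=\Big\{w\in H(x):\langle A(x,v),w-v\rangle+\frac\lambda2\|w\|^2\le1+\frac\lambda2\|v\|^2\ \ \forall v\in H(x)\Big\}.$$

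Let $x_n\to x$. Inserting test sequences in this definition, we obtain two facts.

(a) If $\lambda_n\to\lambda>0$, then $\bigcup_nM(x_n,\lambda_n)$ is bounded.

(b) For any $(\lambda_n)$, a sequence $z_n\in M(x_n,\lambda_n)$ with $\|z_n\|\to\infty$ is escaping, by Lemma 3.1 ii).

*Each $w_k$ is continuous.* Let $(x_n,\lambda_n)\to(x,\lambda)$ with $\lambda>0$, and put $z_n=w_k(x_n,\lambda_n)$ and $z=w_k(x,\lambda)$. Apply Lemma 3.1 i) to $B_k+\lambda J$, with parameter $(x,\lambda)$. Together with (a) and uniqueness, it gives $z_n\rightharpoonup z$. If $(v_n)$ is a test sequence for $z$, then

$$\frac{\lambda_n}2\big(\|z_n\|^2-\|v_n\|^2\big)\le\langle B_k(x_n,z_n),v_n-z_n\rangle\le\langle B_k(x_n,v_n),v_n-z_n\rangle\to0.$$

So $\limsup\|z_n\|\le\|z\|$, and $z_n\to z$.

*The norm of $w_k(x,\lambda)$ is nonincreasing in $\lambda$.* Add the inequalities satisfied by $w=w_k(x,\lambda)$ and $w'=w_k(x,\lambda')$, each tested at the other point. By (2.1) and monotonicity, $(\lambda-\lambda')(\|w\|^2-\|w'\|^2)\le0$.

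Now put

$$W(x,\lambda)=\sum_{k\ge1}2^{-k}w_k(x,\lambda)\in M(x,\lambda).$$

By (a), the series converges and $W$ is continuous. Suppose that a nonempty open set $U$ does not meet $S$. We show that $W$ is an escaping field over $U$, contrary to (F).

Let $x_n\to x\in U$ and $\lambda_n\to0$. Fix $k$ such that the inequality defined by $(B_k(x,\cdot),H(x))$ has no solution. Then $\|w_k(x,\lambda)\|\to\infty$ as $\lambda\to0$, since otherwise a weak cluster point would be a solution by Minty's Lemma. Put $z_n=w_k(x_n,\lambda_n)$. For every fixed $\lambda$,

$$\liminf\|z_n\|\ge\lim\|w_k(x_n,\lambda)\|=\|w_k(x,\lambda)\|.$$

Hence $\|z_n\|\to\infty$, and $d_n=z_n/\|z_n\|\rightharpoonup0$ by (b).

Suppose that $W_n=W(x_n,\lambda_n)$ is bounded along a subsequence, and pass to it. Since $0\in H(x_n)$, the point $y_n=W_n-2^{-k}z_n$ belongs to $H(x_n)$. For $t\ge0$ and large $n$, the set $H(x_n)$ therefore contains both

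$$td_n\qquad\text{and}\qquad\frac{2^kt}{\|z_n\|}\,y_n=-td_n+o(1).$$

So $(d_n)$ is a weakly null crossing sequence of unit vectors, contrary to (C). Thus $\|W_n\|\to\infty$, and $(W_n)$ is escaping by (b). □

**Proposition 3.4.** *Let $(\mathbf{VI})$ be 0-well-posed in the generalized sense and let* (F) *hold. Assume either* (C⁺)*, or* (C) *and that every $T(x)$ is a singleton. Then $(\mathbf{VI})$ is α-well-posed in the generalized sense for every $\alpha>0$.*

*Proof.* Each $T(x)$ is nonempty, convex by Minty's Lemma, and norm compact because sequences of solutions are 0-approximating.

Let $x_n\to x$, $u_n\in H(x_n)$ and $r_n=r(x_n,u_n)\to0$. By Proposition 3.3 and Lemma 3.1 iii), we can move $(x_n,u_n)$ by less than $1/n$ within the graph of $H$ so that $x_n\in S$, increasing $g_1$ by less than $1/n$. By Proposition 2.1, we may therefore assume $x_n\in S$.

Put $\rho_n=1+\|u_n\|$. We claim that

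$$\operatorname{dist}\Big(\frac{u_n}{\rho_n},\ \frac{T(x)}{\rho_n}-\frac{H(x_n)}R\Big)\to0\quad\text{for every }R>0.\tag{3.2}$$

Otherwise, along a subsequence, separation gives $\gamma>0$ and unit functionals $f_n$ such that

$$\frac{\langle f_n,u_n-w\rangle}{\rho_n}+\frac{\langle f_n,v\rangle}R\ge\gamma\quad\forall w\in T(x),\ \forall v\in H(x_n).\tag{3.3}$$

The first term is bounded, so there is $c>0$ with $cf_n\in P(x_n)$ for all $n$. Choose $k(n)$ such that, with $m_n=\ell_{k(n)}(x_n)$,

$$\|m_n-cf_n\|\to0,\qquad\eta_{k(n)}\to0,\qquad r_n/\eta_{k(n)}\to0.$$

Let $w_n$ solve the inequality defined by $(B_{k(n)}(x_n,\cdot),H(x_n))$. By (3.1), $g_0(x_n,w_n)\le\eta_{k(n)}$. Hence, along a further subsequence, $w_n\to w\in T(x)$. Testing at $u_n$ and using monotonicity, we get

$$\frac{\eta_{k(n)}\langle m_n,u_n-w_n\rangle}{2+\langle m_n,w_n\rangle}\le\langle A(x_n,w_n),u_n-w_n\rangle\le\langle A(x_n,u_n),u_n-w_n\rangle\le r_n(1+\|u_n-w_n\|).$$

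The denominators are bounded and at least $1$. Therefore $\limsup\langle f_n,u_n-w\rangle/\rho_n\le0$. This contradicts (3.3) with $v=0$ and proves (3.2).

By a diagonal argument there are $R_n\to\infty$, $s_n\in T(x)$ and $y_n\in H(x_n)$ with $(u_n-s_n)/\rho_n+y_n/R_n\to0$. Pass to a subsequence with $s_n\to s\in T(x)$, and put

$$d_n=\frac{s-u_n}{\rho_n}=\frac{y_n}{R_n}+o(1).$$

Choose $z_n\in H(x_n)$ with $z_n\to s$. For large $n$, the points

$$z_n+\frac t{R_n}(y_n-z_n)\quad(t\ge0),\qquad z_n+\frac{|t|}{\rho_n}(u_n-z_n)\quad(-1\le t<0)$$

belong to $H(x_n)$ and equal $s+td_n+o(1)$. So $(d_n)$ is crossing.

For every test sequence, monotonicity gives

$$\langle A(x_n,v_n),u_n-v_n\rangle\le r_n(1+\|u_n-v_n\|).$$

If $\|u_n\|\to\infty$ along a subsequence, Lemma 3.1 ii) gives $d_n\rightharpoonup0$, while $\|d_n\|\to1$. This contradicts (C). So $(u_n)$ is bounded, and we may assume that $(\rho_n)$ converges and $u_n\rightharpoonup\bar u$. By Lemma 3.1 i), $\bar u\in T(x)$.

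Now $(d_n)$ converges weakly, and its limit is $0$ if $T(x)$ is a singleton. Under either hypothesis it converges strongly. Hence $u_n\to\bar u$. □

Since $0\le g_\alpha\le g_0$, the opposite implications always hold. This proves sufficiency in both parts of Theorem 2.2.

## 4. 0-WELL-POSED FAMILIES WHICH ARE NOT α-WELL-POSED

Our counterexamples are derivatives of Moreau envelopes. The next lemma is a form of the known link between these envelopes and Mosco convergence (see [2]).

**Lemma 4.1.** *Let $\varphi:X\times E\to[0,+\infty]$ be convex in the second variable, with $\varphi(x,0)=0$. Assume that, whenever $x_n\to x$:*

i) *$z_n\rightharpoonup z$ implies $\varphi(x,z)\le\liminf\varphi(x_n,z_n)$;*

ii) *for every $z$ there are $z_n\to z$ with $\limsup\varphi(x_n,z_n)\le\varphi(x,z)$.*

*Then the minimum*

$$h(x,u)=\min_{z\in E}\Big(\tfrac12\|u-z\|^2+\varphi(x,z)\Big)$$

*is attained at a unique point $z=z(x,u)$. The function $h(x,\cdot)$ is convex, with derivative $A(x,u)=J(u-z)\in\partial\varphi(x,\cdot)(z)$. The maps $h$, $z$ and $A$ are norm continuous on $X\times E$. For $u\in H(x)$ and $p=A(x,u)$,*

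$$\|u-z\|^2=\|p\|^2\le\langle p,u\rangle\le g_0(x,u),\qquad r(x,u)^2\le\|p\|^2\le2h(x,u).\tag{4.1}$$

*Proof.* The function being minimized is proper, strictly convex, coercive and weakly lower semicontinuous. So $z$ exists and is unique, and $J(u-z)\in\partial\varphi(x,\cdot)(z)$. Adding the subgradient inequalities of the two terms shows that $J(u-z)$ is a subgradient of $h(x,\cdot)$ at $u$.

Let $(x_n,u_n)\to(x,u)$. By ii), $\limsup h(x_n,u_n)\le h(x,u)$. The minimizers $z_n$ are bounded, and by i) their only weak cluster point is $z$. Each of the two terms satisfies the liminf inequality and their sum satisfies the limsup inequality, so both converge. In particular $\|u_n-z_n\|\to\|u-z\|$, whence $z_n\to z$. Thus $h$, $z$ and $A$ are continuous. Being a continuous selection of the subdifferential, $A(x,\cdot)$ is the derivative of $h(x,\cdot)$.

Finally, $\langle p,z\rangle\ge\varphi(x,z)\ge0$, so $\langle p,u\rangle\ge\|p\|^2$. The other inequalities follow from the definitions and from $0\in H(x)$. □

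In particular, $A$ is admissible, and every $u\in H(x)$ with $\varphi(x,u)=0$ is a solution.

**Proposition 4.2.** *Assume that* (C⁺) *or* (F) *fails. Then there is $h$ as in Lemma 4.1, up to translation by a continuous selection of $H$, such that for $A=\partial h/\partial u$:*

i) *$(\mathbf{VI})$ is 0-well-posed in the generalized sense;*

ii) *there are $x_n\to x$ and $u_n\in H(x_n)$ with $h(x_n,u_n)\to0$, such that no subsequence of $(u_n)$ converges strongly to a point of $T(x)$.*

*If* (C) *or* (F) *fails, $h$ can be chosen so that $(\mathbf{VI})$ is 0-well-posed.*

*Proof.* **First Case: (C⁺) fails.**

Let $(d_n)_{n\ge1}$ be crossing, with associated $x_n\to x_0$ and $u\in H(x_0)$, such that $d_n\rightharpoonup d_0$ and $\inf_n\|d_n-d_0\|>0$. If (C) fails, take $d_0=0$. Translating by a selection through $(x_0,u)$, we may assume $u=0$. Passing to a subsequence and relabelling, we may also assume $\operatorname{dist}(nd_n,H(x_n))<1$.

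The set $V_n=\{x:\operatorname{dist}(nd_n,H(x))<1\}$ is open. Choose a continuous $\theta_n:X\to[0,1]$ which equals $1$ at $x_n$ and vanishes outside $V_n$. Define

$$\Lambda(x)=\Big\{(a_n)_{n\ge0}:a_n\ge0,\ \sum_{n\ge0}a_n\le1,\ a_n\le\theta_n(x)\text{ for }n\ge1\Big\},$$

$$\varphi(x,z)=\inf\Big\{\sum_{n\ge1}\frac{a_n}n:\ a\in\Lambda(x),\ z=-\sum_{n\ge0}a_nd_n\Big\},$$

with $\inf\emptyset=+\infty$. The function $\varphi(x,\cdot)$ is convex and vanishes on the segment $[-d_0,0]$.

We check the hypotheses of Lemma 4.1. Let $x^j\to x$ and $a^j\in\Lambda(x^j)$. Along a subsequence, $a^j_n\to a_n$ for every $n\ge1$, and $\sum_{n\ge0}a^j_n\to m$. Put $a_0=m-\sum_{n\ge1}a_n$, so that $a\in\Lambda(x)$. Since $d_n-d_0\rightharpoonup0$ and $1/n\to0$,

$$\sum_{n\ge0}a_n^jd_n\rightharpoonup md_0+\sum_{n\ge1}a_n(d_n-d_0)=\sum_{n\ge0}a_nd_n,\qquad\sum_{n\ge1}\frac{a^j_n}n\to\sum_{n\ge1}\frac{a_n}n.$$

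This proves hypothesis i), and also that the infimum is attained when it is finite. For hypothesis ii), replace $a_n$ by $\min(a_n,\theta_n(x^j))$ for $n\ge1$.

Now let $u\in H(x)$ with $g_0(x,u)<1/4$. Put $p=A(x,u)$ and $z=z(x,u)$, and let $a$ attain $\varphi(x,z)$. By (4.1), $\|p\|<1/2$.

Suppose that $a_n>0$ for some $n\ge1$. Replacing $a_n$ by $0$ gives

$$\langle p,a_nd_n\rangle\le\varphi(x,z+a_nd_n)-\varphi(x,z)\le-a_n/n,$$

so $\langle p,nd_n\rangle\le-1$. Since $\theta_n(x)>0$, there is $v\in H(x)$ with $\|v-nd_n\|<1$. Then

$$g_0(x,u)\ge\langle p,u-v\rangle\ge1-\|p\|>1/2,$$

a contradiction. Hence $z\in[-d_0,0]$, and (4.1) gives

$$\operatorname{dist}(u,[-d_0,0])^2\le g_0(x,u).$$

Thus every 0-approximating sequence, along parameters tending to $x$, has a subsequence converging to a point of $[-d_0,0]\cap H(x)\subseteq T(x)$. This proves i). If $d_0=0$, then $T(x)=\{0\}$ for all $x$.

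For ii), choose $u_n\in H(x_n)$ with $u_n+d_n\to0$. This is possible by Definition 2.3 with $t=-1$. Then $h(x_n,u_n)\le\frac12\|u_n+d_n\|^2+1/n\to0$, and $(u_n)$ has no strongly convergent subsequence.

**Second Case: (F) fails.**

Let $W$ be an escaping field over $U$. We begin with an observation. Let $L(x):E\to\ell^2$ be finite rank operators, continuous in $x\in U$ for the operator norm. Let $y\in\ell^2$, and let $\varepsilon:U\to(0,\infty)$ be continuous. Then $H$ has a continuous selection $v$ on $U$ with

$$1+\|y\|+\|L(x)v(x)\|\le\varepsilon(x)\|v(x)\|.\tag{4.2}$$

Indeed, every point of $U$ has an open neighbourhood $V$ and a number $\lambda_V\in(0,1]$ such that $W(x,\lambda)$ satisfies this inequality for $x\in V$ and $\lambda\le\lambda_V$. Otherwise Definition 2.4 ii) would fail along a sequence. Average the numbers $\lambda_V$ by a subordinate locally finite partition of unity to get a continuous function $\lambda(x)$. At each $x$ it is at most $\lambda_V$ for some $V\ni x$. So $v(x)=W(x,\lambda(x))$ satisfies (4.2).

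Let $(e_k)$ be the usual basis of $\ell^2$. Choose a dense sequence $(y_k)$ in $\ell^2$ with $y_k\in\operatorname{span}(e_1,\dots,e_{k-1})$. Choose unit vectors $f_k\in E^*$ such that every tail of $(f_k)$ is dense in the unit sphere.

We define continuous functions of $x\in U$ recursively, starting with $L_0=0$ and $\varepsilon_1=1$. Let $v_k$ satisfy (4.2) for $L_{k-1}$, $y_k$ and $\varepsilon_k$, and put

$$L_kz=L_{k-1}z+\frac{\langle Jv_k,z\rangle}{\|v_k\|^2}\,(y_k-L_{k-1}v_k)+\frac{\langle f_k,z\rangle}{\|v_k\|}\,e_k,\qquad\varepsilon_{k+1}=\frac{4^{-k}}{\|v_k\|}.$$

By (4.2), $\|L_k-L_{k-1}\|\le\varepsilon_k$ and $\varepsilon_{k+1}\le\varepsilon_k/4$. So $L_k$ converges uniformly on $U$ to a continuous operator-valued function $L$, and $\|L-L_k\|\le2^{-k}/\|v_k\|$.

The range of $L_k$ lies in $\operatorname{span}(e_1,\dots,e_k)$, and the $k$-th coordinate of $L_kz$ is $\langle f_k,z\rangle/\|v_k\|$. Also $\|L_kv_k-y_k\|\le1$. Consequently,

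$$\|L(x)v_k(x)-y_k\|\le2,\qquad|\langle f_k,z\rangle|\le\|v_k(x)\|\,\|L(x)z\|+2^{-k}\|z\|.\tag{4.3}$$

In particular, every $L(x)$ is injective.

For $x\in U$, let $\delta(x)=\min\{1,\operatorname{dist}(x,X\setminus U)\}$, with $\delta=1$ if $U=X$, and let

$$\kappa(x)=\frac1{\delta(x)}\Big(1+\sum_{k\ge1}\max\{0,1-k\delta(x)\}\,\|v_k(x)\|\Big).$$

The sum is locally finite, so $\kappa$ is continuous. For each $k$, $\|v_k(x)\|/\kappa(x)\to0$ as $\delta(x)\to0$. Define

$$\varphi(x,z)=\tfrac12\kappa(x)^2\|L(x)z\|^2\quad\text{for }x\in U.$$

For $x\notin U$, put $\varphi(x,0)=0$ and $\varphi(x,z)=+\infty$ if $z\ne0$.

The only hypothesis of Lemma 4.1 which is not immediate is i) at a point $x\notin U$, along a sequence $x_n\in U$. Let $z_n\rightharpoonup z$ with $\varphi(x_n,z_n)$ bounded. By (4.3), $|\langle f_k,z\rangle|\le2^{-k}\sup_n\|z_n\|$ for every $k$. So $z=0$, as required.

Let $u\in H(x)$ and $z=z(x,u)$. If $z\neq0$, then $x\in U$ and $A(x,u)=L(x)^*q$, where $q=\kappa(x)^2L(x)z\ne0$. Test at $v_k(x)$. By (4.1), (4.3) and the density of $(y_k)$,

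$$g_0(x,u)\ge\sup_k\big(-\langle q,y_k\rangle-2\|q\|\big)=+\infty.$$

If $z=0$, then $g_0(x,u)\ge\|u\|^2$ by (4.1). Thus $g_0(x,u)\ge\|u\|^2$ in all cases, and $(\mathbf{VI})$ is 0-well-posed with $T(x)=\{0\}$.

Finally, fix $x\in U$ and put $u_k=v_k(x)/\|v_k(x)\|$. These unit vectors belong to $H(x)$, since $\|v_k(x)\|\ge1$. By (4.2) and (4.3), $\|L(x)u_k\|\le2\varepsilon_k(x)\to0$. Hence $h(x,u_k)\le\varphi(x,u_k)\to0$, which proves ii). □

By (4.1) and Proposition 2.1, the sequence in ii) is α-approximating for every $\alpha>0$. **This completes the proof of Theorem 2.2.**

The same conditions govern the case $\alpha=0$ of [6, Corollary 4.3]. Let $h(x,\cdot)$ be convex, continuous and Gâteaux differentiable on $E$, and bounded from below on $H(x)$. Well-posedness of the family of problems $\min_{H(x)}h(x,\cdot)$ is defined as in Definition 2.1, with $h(x,u)-\inf_{H(x)}h(x,\cdot)$ in place of $g_\alpha$.

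**Corollary 4.3.** *Under the assumptions of Theorem 2.2, the following are equivalent:*

i) *for every such $h$ with admissible derivative, the family of minimum problems is well-posed (resp. in the generalized sense) if and only if the associated family $(\mathbf{VI})$ is 0-well-posed (resp. in the generalized sense);*

ii) (C) *and* (F) *hold (resp.* (C⁺) *and* (F) *hold).*

*Proof.* The two families have the same solutions, and $h(x,u)-\inf_{H(x)}h(x,\cdot)\le g_0(x,u)$. So well-posedness of the minimum problems always implies 0-well-posedness.

By Ekeland's principle [9], used as in [6], every ε-minimizer lies within $\sqrt\varepsilon$ of a point of $H(x)$ with $r\le\sqrt\varepsilon$. So 1-well-posedness of $(\mathbf{VI})$ implies well-posedness of the minimum problems, in either sense. Thus ii) implies i) by Theorem 2.2. If ii) fails, Proposition 4.2 gives a counterexample to i), because there $\min_{H(x)}h(x,\cdot)=0$. □

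## 5. THE ROLE OF THE PARAMETER SPACE

Let $X_H$ be the set of $x\in X$ such that $H(x)$ contains no escaping sequence. If $X_H$ is dense, then (F) clearly holds.

**Proposition 5.1.** *If $X$ has finite covering dimension, then* (F) *holds if and only if $X_H$ is dense in $X$.*

*Proof.* Let $U$ be a nonempty open set disjoint from $X_H$. The metrizable space $Y=U\times(0,1]$ has dimension less than some integer $m$. So every open cover of $Y$ has a subordinate locally finite partition of unity with at most $m$ functions nonzero at each point (see [10]).

Fix a compact injective linear operator $\Gamma:E\to\ell^2$. Call a vector $v$ *good at* $(x,\lambda)$ if

$$\operatorname{dist}(v,H(x))<1\qquad\text{and}\qquad1+\|\Gamma v\|<9^{-m}\lambda\|v\|.$$

For fixed $v$, this is an open condition on $(x,\lambda)$.

Put $N=10^{2^m}+1$. At each point of $Y$, an escaping sequence supplies $N$ good vectors whose normalizations have mutual distances greater than $1/2$. Hence there are a partition of unity $(\psi_i)$ as above and sets $F_i$ of $N$ such vectors, all good wherever $\psi_i>0$.

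If $Z$ is a subspace of dimension at most $2^m$, then every $F_i$ contains a vector $v$ with $\operatorname{dist}(v,Z)\ge\|v\|/8$. Otherwise the ball of radius $10/8$ in $Z$ would contain $N$ disjoint balls of radius $1/8$, which is impossible by comparison of volumes. Thus, for all nonempty index sets $\sigma$ with $|\sigma|\le m$, we can choose by induction on $|\sigma|$ a vector $v_\sigma\in\bigcup_{i\in\sigma}F_i$ with

$$\operatorname{dist}\big(v_\sigma,\operatorname{span}\{v_\tau:\emptyset\ne\tau\subsetneq\sigma\}\big)\ge\|v_\sigma\|/8.\tag{5.1}$$

Put

$$\mu_\sigma=|\sigma|\max\Big\{0,\ \min_{i\in\sigma}\psi_i-\max_{i\notin\sigma}\psi_i\Big\},\qquad v=\sum_\sigma\mu_\sigma v_\sigma,$$

where an empty maximum is $0$. Arranging the numbers $\psi_i(y)$ in decreasing order shows that $(\mu_\sigma)$ is a locally finite partition of unity. It also shows that the sets $\sigma$ with $\mu_\sigma(y)>0$ form a chain $\sigma_1\subsetneq\dots\subsetneq\sigma_k$ with $k\le m$. The corresponding vectors $v_{\sigma_j}$ are good at $y=(x,\lambda)$.

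Let $a_j=\mu_{\sigma_j}(y)v_{\sigma_j}$ and $b_j=a_1+\dots+a_j$. By (5.1), $\|a_j\|\le8\|b_j\|$, and so $\|b_{j-1}\|\le9\|b_j\|$. Therefore $\sum_j\|a_j\|\le9^m\|v(y)\|$. By convexity,

$$\operatorname{dist}(v(y),H(x))<1\qquad\text{and}\qquad1+\|\Gamma v(y)\|\le\lambda\|v(y)\|.$$

As $\Gamma$ is injective and $E$ is reflexive, $v(x_n,\lambda_n)$ is escaping whenever $\lambda_n\to0$.

Let $W(x,\lambda)$ be the point of $H(x)$ nearest to $v(x,\lambda)$. It is continuous by Lemma 4.1, applied to the indicator function of $H(x)$. Since $\|W-v\|<1$, it is an escaping field over $U$. □

**Corollary 5.2.** *Let $H\equiv K$ and $\alpha>0$. Then 0-well-posedness and α-well-posedness are equivalent for every admissible $A$ if and only if $K$ contains no escaping sequence. The equivalence in the generalized sense holds if and only if, in addition,* (C⁺) *holds.*

*Proof.* If $K$ contains an escaping sequence, Proposition 5.1 for a one-point space gives an escaping field independent of $x$. If it contains none, (F) holds. So does (C): for a weakly null crossing sequence with $\inf\|d_n\|>0$, there would be $t_n\to\infty$ with $\operatorname{dist}(u+t_nd_n,K)\to0$, and hence an escaping sequence in $K$. Apply Theorem 2.2. □

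**Example 5.1.** Let $K=\{(s,\xi)\in\mathbb R\times\ell^2:\|\xi\|\le s\}$ be the Lorentz cone. It contains no escaping sequence, since $\|(s,\xi)\|\le\sqrt2\,s$ on $K$. However, $(2,0)+t(1,e_n)\in K$ for all $t\ge-1$, so (C⁺) fails. On this cone, the equivalence holds in the ordinary sense and fails in the generalized sense, even without parameters.

**Example 5.2.** Every $H$ whose values lie in the positive cone $\ell^2_+$ satisfies (C⁺). Indeed, taking $t=\pm1$ in Definition 2.3 shows that the distance from $d_n$ to the compact order interval $\{d:-u\le d\le u\}$ tends to $0$.

Let $X=\{0\}\cup\{1/n:n\ge1\}$ and $H(0)=\{0\}$. If $H(1/n)=\{te_n:0\le t\le n\}$, both equivalences hold. If $H(1/n)=\{te_n:-1\le t\le n\}$, both fail, because $(e_n)$ is crossing. In either case all the values are compact.

The last result shows that Proposition 5.1 does not extend to all metrizable spaces. The use of an infinite product to force every continuous section to degenerate somewhere goes back to Dixmier and Douady [8], in the setting of fields of Hilbert spaces.

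**Theorem 5.3.** *There is a Mosco continuous map $H$ from the Hilbert cube to the nonempty closed convex subsets of a separable Hilbert space which satisfies* (C⁺) *and* (F)*, and for which $X_H=\emptyset$. Thus both equivalences of Theorem 2.2 hold for $H$, and both fail for every value $H(x)$ taken as a fixed constraint set.*

*Proof.* For $n\ge2$, let $\Delta_n$ be the simplex of probability vectors in $\mathbb R^n$, and let $Z_n\subset\mathbb R^n$ be the Euclidean subspace of vectors with sum zero. The space $X=\prod_{n\ge2}\Delta_n$ is homeomorphic to the Hilbert cube. We write its points as $x=(x^n)_{n\ge2}$. Let $E$ be the Hilbert sum of the spaces $Z_n$, and put

$$c_{n,i}=\sqrt n\,\Big(e_i-\frac1n(1,\dots,1)\Big)\in Z_n,\qquad1\le i\le n.$$

Then $\langle c_{n,i},c_{n,j}\rangle=n\delta_{ij}-1$. Define

$$H(x)=\overline{\operatorname{conv}}\Big(\{0\}\cup\big\{\min(1,nx^n_i)\,c_{n,i}:n\ge2,\ 1\le i\le n\big\}\Big).$$

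Any two points of $H(x)$ have scalar product at least $-1$.

*Mosco continuity.* Let $\Pi_N$ be the projection onto $Z_2\oplus\dots\oplus Z_N$. The set $\Pi_NH(x)$ is the convex hull of $0$ and the generators with $n\le N$. It is contained in $H(x)$ and in the ball of radius $\sqrt N$, and it is continuous in $x$ for the Hausdorff distance. Since $\Pi_Nv\to v$ for every $v$, both parts of Mosco continuity follow.

*$X_H$ is empty.* For every $x$ and $n$ there is $i$ with $x_i^n\ge1/n$, and then $c_{n,i}\in H(x)$. These vectors are mutually orthogonal and have norms $\sqrt{n-1}$. So they form an escaping sequence.

*Condition* (C⁺). Let $(d_j)$ be crossing, with associated point $u$. For all $N$ and $t>0$, we have $\limsup_j\|\Pi_N(u+td_j)\|\le\sqrt N$. Hence $\Pi_Nd_j\to0$ for every $N$, and $d_j\rightharpoonup0$. Moreover, $\liminf_j\langle u+td_j,u-d_j\rangle\ge-1$. Therefore $t\limsup_j\|d_j\|^2\le1+\|u\|^2$ for all $t>0$, and $d_j\to0$.

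*Condition* (F). Every nonempty open set $U$ contains a set $X_0$ obtained by fixing $x^2,\dots,x^N$ and leaving the other factors free. We claim that every continuous selection $v=(v^n)$ of $H$ on $X_0$ has norm at most $\sqrt N$ at some point.

Consider the continuous map of $X_0$ into itself which, for every $n>N$, replaces $x^n$ by the Euclidean projection of $x^n-v^n(x)$ onto $\Delta_n$. By the Schauder–Tychonoff theorem it has a fixed point $x$. Fix $n>N$. Then $x^n$ minimizes $\langle v^n(x),\cdot\rangle$ on $\Delta_n$. So, if $x_i^n>0$, the $i$-th coordinate of $v^n(x)$ is minimal among its coordinates.

The same is true if $x_i^n=0$, because $v^n(x)$ is then a nonnegative combination of the vectors $c_{n,j}$ with $j\ne i$. Hence all coordinates of $v^n(x)$ are equal. Their sum is zero, so $v^n(x)=0$. Thus $v(x)=\Pi_Nv(x)$, which proves the claim.

If $W$ were an escaping field over $U$, there would be $x_j\in X_0$ with $\|W(x_j,1/j)\|\le\sqrt N$. A subsequence of $(x_j)$ converges in the compact set $X_0\subseteq U$, contrary to Definition 2.4. So (F) holds. The last assertion follows from Theorem 2.2 and Corollary 5.2. □

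## REFERENCES

[1] S. ADLY, E. ERNST AND M. THÉRA, Well-positioned closed convex sets and well-positioned closed convex functions, *J. Global Optim.*, **29** (2004), 337–351.

[2] H. ATTOUCH, *Variational Convergence for Functions and Operators*, Pitman, Boston, 1984.

[3] A. AUSLENDER, *Optimisation: Méthodes Numériques*, Masson, Paris, 1976.

[4] C. BAIOCCHI AND A. CAPELO, *Variational and Quasivariational Inequalities*, John Wiley and Sons, New York, 1984.

[5] L.-C. CENG AND C.-F. WEN, Well-posedness by perturbations of generalized mixed variational inequalities in Banach spaces, *J. Appl. Math.*, **2012**, Article ID 194509.

[6] I. DEL PRETE, M.B. LIGNOLA AND J. MORGAN, New concepts of well-posedness for optimization problems with variational inequality constraints, *J. Inequal. Pure Appl. Math.*, **4**(1) (2003), Article 5.

[7] R. DEVILLE, G. GODEFROY AND V. ZIZLER, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

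[8] J. DIXMIER AND A. DOUADY, Champs continus d'espaces hilbertiens et de C\*-algèbres, *Bull. Soc. Math. France*, **91** (1963), 227–284.

[9] I. EKELAND AND R. TEMAM, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[10] R. ENGELKING, *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo, 1995.

[11] Y.-P. FANG, N.-J. HUANG AND J.-C. YAO, Well-posedness of mixed variational inequalities, inclusion problems and fixed point problems, *J. Global Optim.*, **41** (2008), 117–133.

[12] A.V. FIACCO AND G.P. McCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, John Wiley and Sons, New York, 1968.

[13] M. FUKUSHIMA, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992), 99–110.

[14] M.B. LIGNOLA AND J. MORGAN, Well-posedness for optimization problems with constraints defined by variational inequalities having a unique solution, *J. Global Optim.*, **16** (2000), 57–67.

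[15] M.B. LIGNOLA AND J. MORGAN, Approximate solutions and α-well-posedness for variational inequalities and Nash equilibria, in *Decision and Control in Management Science*, Kluwer Academic Publishers, 2002, 367–378.

[16] R. LUCCHETTI AND F. PATRONE, A characterization of Tyhonov well-posedness for minimum problems, with applications to variational inequalities, *Numer. Funct. Anal. Optim.*, **3** (1981), 461–476.

[17] M. MARINACCI AND L. MONTRUCCHIO, Finitely well-positioned sets, *J. Convex Anal.*, **19** (2012), 249–279.

[18] E. MICHAEL, Continuous selections. I, *Ann. of Math.*, **63** (1956), 361–382.

[19] J.-W. PENG AND J. TANG, α-well-posedness for mixed quasi variational-like inequality problems, *Abstr. Appl. Anal.*, **2011**, Article ID 683140.
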